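# Sequential Equilibrium Is Uncomputable on an Open Set of Multiplayer Discounted Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative methods for the *sequential equilibrium* (SE) perturb the game so that every information set is reached, and then look for a convergence rate that survives as the game tree gets deeper. We show that, for general-sum games of unbounded depth, this cannot succeed even if chance is perturbed as well and the game is generic.

We consider finite-state discounted games with private signals. For twelve players, two of whom receive no signals, we construct a nonempty *open* set of games in which no Nash equilibrium, and hence no SE, has action probabilities computable to within 1/3. The set is open in all rewards and transition probabilities, and the transitions can be arbitrarily close to uniform noise. The result persists under small uniform trembles and when slightly suboptimal actions may be played freely. For almost every game in the set, it holds even for randomized algorithms given the game's parameters to unlimited precision.

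With two players, we obtain an open set in which no such equilibrium has finite memory. With four, we show that even the first move cannot be computed from the game. The proofs store a computation in the players' beliefs about each other's old signals, where noise does not erase it.

## 1 Introduction

The *sequential equilibrium* (Kreps & Wilson, 1982) and the *extensive-form perfect equilibrium* (EFPE) (Selten, 1975) require good play at every information set. The usual way to compute them is to add noise: once every action has a small minimum probability, Bayes' rule defines every belief. *Counterfactual Regret Minimization for Sequential Equilibrium* (Anonymous) follows this approach in finite two-player zero-sum games. It identifies depth as the obstacle, since a global tremble makes convergence slower as the tree gets deeper, and it proposes local trembles as a remedy.

This raises a more basic question. Is there *any* perturbation that makes equilibrium computable at all depths? The natural test is a game with finitely many states, discounting and no last stage. Three perturbations are available there. The players can tremble, chance can tremble, and the parameters can be moved to a generic point.

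There are reasons to expect them to work. Discounting makes the distant future almost irrelevant to payoffs, and noisy transitions make the distant past almost irrelevant to the state. An approximate Nash equilibrium (NE), with the error measured at the root, can be found by truncation. In several other models of computation, noise is known to remove undecidability.

We prove that all three perturbations together do not suffice for general-sum games. Our solution concept, the $(\varepsilon,\delta)$-equilibrium, gives probability exactly $\delta$ to every action that loses more than $\varepsilon$. It includes every NE, SE and EFPE, and the equilibria of uniformly perturbed games. For small $\varepsilon,\delta\ge0$ and transitions with full support, we prove three results.

1. There is an open set of two-player games in which no such equilibrium has finite memory (Theorem 1).
2. There is an open set of twelve-player games, with two players who receive no signals, in which no such equilibrium is computable to within 1/3 (Theorem 2). This is the main result.
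3. For four-player games, no algorithm finds the first move of such an equilibrium, even if it may first move the game within a prescribed tolerance (Theorem 3).

The central idea is that a strategy can *point* to an old private signal. A player who is paid to predict that signal will reveal its own neighboring signals, so the pointer moves. Distances between pointers serve as counters, and strict incentives restore them exactly at every stage. We keep the pointers moving forward, so that no signal is used often enough to leak through a perturbed transition.

Theorem 2 says nothing against the two-player zero-sum case. For trembles that vary with the information set, we prove it for one full-support transition rule and an open set of rewards, not for the whole open set of games.

## 2 Related Work

Miltersen & Sørensen (2006) compute an SE of a finite two-player game by symbolic perturbation. Farina et al. (2017) add trembles to counterfactual regret minimization (CFR) (Zinkevich et al., 2007). Bernasconi et al. (2024) let the trembles vanish, and Konicki et al. (2026) adapt CFR to perfect Bayesian equilibrium. These works concern finite trees.

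For an infinite horizon, positive results use observability or forgetting. With an observed state, approximate stationary perfect equilibria are computable, although PPAD-hard (Daskalakis et al., 2022). Under forgetting assumptions, finite windows of history give approximate NE in classes of partially observable games (Sang & Maheshwari, 2026; Jordan & Kamgarpour, 2026). A Doeblin condition makes the uniform value of a hidden zero-sum game approximable (Chatterjee et al., 2026).

The closest negative results are undecidability theorems for partially observable planning (Madani et al., 2003), for constrained equilibria of multiplayer stochastic games (Ummels & Wojtczak, 2011), and for coordination under imperfect information (Berwanger & van den Bogaard, 2015). Their constructions use exact probabilities or impossible events, and approximation can restore decidability (Brice et al., 2026). Nachbar & Zame (1996) give computable strategies with no computable best response. We know of no earlier open set of finitely described games in which every equilibrium is uncomputable.

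Outside game theory, noise removes undecidability from several finite-dimensional systems (Maass & Sontag, 1999; Braverman et al., 2012). Gács (1986) computes reliably under noise using infinitely many cells. Our games have a fixed finite state space, and the only unbounded resource is perfect recall.

We borrow several devices. Incentives spread through private signals as in Rubinstein (1989), and backward in time as in Rosenthal (1981). Beliefs are elicited by the quadratic score of Brier (1950). Staggered thresholds come from PPAD reductions (Daskalakis et al., 2009), and majority voting from von Neumann (1956). Gray codes with one undetermined digit are due to Tsuiki (2002); see also Friedrichs et al. (2018). Richter & Wong (1999) applied uncomputable Brouwer fixed points to exchange economies.

## 3 Preliminaries

### 3.1 Extensive-Form Games

A *format* consists of finitely many players, a finite state set $S$, and finite action and signal sets $A_i$ and $O_i$. Player $i$ is *blind* if $|O_i|=1$. Throughout, $\gamma\in(0,1)$ is a fixed rational discount factor.

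**Tree Structure.** A game is a triple $G=(P_0,P,r)$. At stage $t=0,1,\dots$, chance draws a state and a signal profile $(s_t,o_t)$. The draw is from $P_0$ if $t=0$, and from $P(\cdot\mid s_{t-1},a_{t-1})$ otherwise. The players then choose the action profile $a_t$ simultaneously. Player $i$ has utility $\sum_t\gamma^t r_i(s_t,a_t)$ and observes only its own signals and actions. Its information sets are therefore the sequences
$$I=(o_{i,0},a_{i,0},\dots,a_{i,t-1},o_{i,t}).$$

**Noise.** A game has *full support* if all entries of $P_0$ and $P$ are positive. For $\omega\in(0,1)$, it is *$\omega$-noisy* if all these entries are within a factor $1\pm\omega$ of the uniform probability.

For a full-support game $G^\circ=(P_0^\circ,P^\circ,r^\circ)$, let $\mathcal U_\eta(G^\circ)$ consist of the games of the same format that satisfy, entrywise,
$$|\log(P_0/P_0^\circ)|<\eta,\qquad |\log(P/P^\circ)|<\eta,\qquad |r-r^\circ|<\eta. \tag{1}$$
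This set is open in the finite-dimensional space of all games of that format.

**Strategies.** A profile $\beta$ gives a distribution $\beta(\cdot\mid I)$ at each information set. We call $I$ *reached* if it has positive probability. Under full support, this holds exactly when its owner's earlier actions have positive probability.

### 3.2 Equilibria of the Game

Let $I$ be a reached information set at stage $t$. Let $Q(I,a)$ be the best expected utility, conditional on $I$ and discounted to stage $t$, that its owner can obtain by playing $a$ and then any continuation strategy. The other players follow $\beta$. The *loss* of $a$ is
$$L(I,a)=\max_b Q(I,b)-Q(I,a).$$

**Definition 1. ($(\varepsilon,\delta)$-Equilibrium)** *A profile $\beta$ is an $(\varepsilon,\delta)$-equilibrium if $\beta(a\mid I)=\delta$ whenever $I$ is reached and $L(I,a)>\varepsilon$.*

Every NE, and hence every SE and EFPE, is a $(0,0)$-equilibrium. Equilibria exist, as limits of equilibria of finite truncations (Fudenberg & Levine, 1983).

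The definition also covers the perturbed game in which every action must have probability at least $\delta$. In an NE of that game, an action above the floor is optimal given the best constrained continuation. The constraint costs only $O(\delta)$, so the profile is an $(O(\delta),\delta)$-equilibrium.

**Definition 2. ($\varepsilon$-Regret Profile)** *A profile $\beta$ is an $\varepsilon$-regret profile if $\sum_a\beta(a\mid I)L(I,a)\le\varepsilon$ at every reached $I$.*

This holds whenever no player can gain more than $\varepsilon$ conditional on any information set. It permits local trembles.

### 3.3 Computability

A *table* assigns a rational number to each pair $(I,a)$. It *approximates* $\beta$ if it is within $1/3$ of $\beta(a\mid I)$ at every reached $I$. It has *finite memory* if each player's entries are output by a deterministic finite automaton reading that player's signals and actions.

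For $b\in\{0,1\}$, let $K_b$ be the set of programs that halt with output $b$ on their own index. A *separator* is a set that contains $K_1$ and is disjoint from $K_0$. By diagonalization, no separator is computable. We use two published results.

**Fact 1** (Brattka et al., 2019). *There is a computable continuous map $f:[0,1]^2\to[0,1]^2$ such that every fixed point of $f$ computes a separator.*

They prove that Brouwer's theorem in dimension two is computably equivalent to weak Kőnig's lemma. Fact 1 is this equivalence applied to the tree of separators. Computable maps without computable fixed points go back to Orevkov (1963) and Baigger (1985).

**Fact 2** (Jockusch & Soare, 1972). *The binary sequences that compute a separator have measure zero.*

## 4 Method

### 4.1 The Central Game

We build a game $G^\circ$ whose players are either blind or grouped in *pairs*.

**Signals.** Fix a rational $\rho\in(0,1/4]$. Each pair has its own independent Markov chain of $\pm1$ variables,
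$$\xi_{-1}=1\to y_{-1}\to\xi_0\to\xi_1\to y_0\to\xi_2\to\xi_3\to y_1\to\cdots. \tag{2}$$
Each variable equals its predecessor with probability $(1+\rho)/2$. At stage $t$, the first player of the pair sees $\xi_{2t}$ and the second sees $\xi_{2t+1}$.

For a bit $\xi_m$ seen by the partner of player $i$, put
$$\mu_i(u,v)=\mathbb E[\xi_m\mid \xi_{m-1}=u,\ \xi_{m+1}=v].$$
One neighbor has correlation $\rho$ with $\xi_m$ through the channel, and the other has $\rho^2$. By Bayes' rule, $\mu_i$ takes the four distinct values
$$\pm\frac{\rho}{1-\rho+\rho^2},\qquad \pm\frac{\rho}{1+\rho+\rho^2}, \tag{3}$$
all of absolute value below $1/3$. A prediction of $\xi_m$ therefore reveals both of its neighbors.

**States.** Let $c_t=(a_{t-1},o_t)$, where $a_{-1}$ is a special start symbol. Identify the set of these records with $\mathbb Z_N$, and put $\alpha=\rho/N$. Independently of everything else, let $\nu_t$ be $0$ with probability $\alpha$ and a uniform element of $\mathbb Z_N$ otherwise. The state is
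$$s_t=(y_t,\ c_t+\nu_t),$$
where $y_t$ has one coordinate per pair. This defines full-support transitions $P_0^\circ,P^\circ$, which tend to the uniform distribution as $\rho\to0$.

**Rewards.** We will specify *scores* of the form
$$g_i(c_t,a_t)=g_i^0(a_{-i,t-1},o_t,a_{i,t})+g_i^1(a_{i,t-1},a_{-i,t}), \tag{4}$$
with $g_i^1=0$ at stage 0. The first term pays for predicting the past, and the second for having predicted the present. Let $\bar g_i(a)$ be the average of $g_i(c,a)$ over $c\in\mathbb Z_N$, and set
$$r_i^\circ((y,c),a)=\frac{g_i(c,a)-(1-\alpha)\bar g_i(a)}{\alpha}. \tag{5}$$
Averaged over $\nu_t$, the reward equals the score.

### 4.2 Computing with Old Signals

A *head automaton* has finitely many states and $H$ heads on the cells $0,1,2,\dots$. Each state specifies an output and a direction for each head. Some states are *reading* states. At time 0 the state is $q_0$ and all heads are on cell 0. At time $t\ge1$, the state becomes
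$$q_t=F(q_{t-1},d_{t-1},\iota_{t-1}),$$
and each head moves one cell as $q_t$ directs. Here $d_{t-1}$ has one bit for each two heads, equal to 1 if they are on different cells. The symbol $\iota_{t-1}$ is the input at time $t-1$ if $q_{t-1}$ is a reading state, and a fixed symbol otherwise.

We require **bounded use**: there is a constant $B$ such that, on every input, the heads stay on nonnegative cells and no cell is occupied at more than $B$ times.

These automata simulate counter machines, and hence Turing machines (Minsky, 1967). Represent each counter by half the distance from a reference head to a head of its own. One counter step takes six moves. All heads first move right four times. The reference head then moves right and left. Each counter head moves right twice, right and left, or left twice, to add $1$, $0$ or $-1$. The bits $d$ give the zero tests. In each round, every head advances at least two cells and stays within six cells to the right of its starting point. This gives bounded use.

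**Actions.** A player in a pair either passes or announces
$$a=\big(q,d,\iota,(u_h,v_h)_{h\le H}\big),\qquad u_h,v_h\in\{\pm1\}.$$
An announcement determines the state $q^+(a)=F(q,d,\iota)$. It also determines the *marked bit* $w_h(a)$, which is $u_h$ if $q^+(a)$ moves head $h$ left, and $v_h$ otherwise. The pair *shows* the output of $q^+(a)$. We use the first player's announcement if both announce, and a default output if both pass. The pair's *port* is a fixed function of the action of a player outside the pair.

**Scores.** Pair players have $g^1_i=0$. If the partner passed at the previous stage, passing scores 1 and everything else scores 0. If the partner announced $a'$, passing scores 0 and an announcement scores
$$C_0+\mathbf 1[q=q^+(a')]+\mathbf 1[\iota=\iota^*]+\sum_{h<h'}d_{hh'}\Big(\mathbf 1[w_h(a')\ne w_{h'}(a')]-\tfrac14\Big)-\sum_h\big(w_h(a')-\mu_i(u_h,v_h)\big)^2. \tag{6}$$
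Here $\iota^*$ is the previous value of the port if $q^+(a')$ is a reading state, and the fixed symbol otherwise. The constant $C_0$ makes (6) at least 1.

**Prescribed play.** Fix a run of the automaton, with head positions $m_h(t)$. The first player is active at even stages and the second at odd stages. The inactive player passes.

At stage 0, the active player announces $u_h=v_h=\xi_0$ and a fixed triple that $F$ maps to $q_0$ (add a state if necessary). At this stage each player scores 1 for its prescribed action and 0 otherwise. At stage $t\ge1$, the prescribed announcement is
$$\big(q_{t-1},\ d_{t-1},\ \iota_{t-1},\ (\xi_{m_h(t-1)-1},\ \xi_{m_h(t-1)+1})_{h\le H}\big). \tag{7}$$
The active player knows these bits, since their indices are at most $t$ and have the parity of $t$. The announcement determines the state $q_t$, and its marked bits are $\xi_{m_h(t)}$.

Lemma 4 in Appendix A shows that this play is forced in every nearby game. A single pair already gives the following result.

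**Theorem 1.** *For every $\omega\in(0,1)$ there are $\eta>0$ and a nonempty open set of $\omega$-noisy two-player games with the following property. In every game of the set, no $(\varepsilon,\delta)$-equilibrium with $0\le\varepsilon,\delta\le\eta$ is approximated by a finite-memory table.*

The proof is in Appendix A.

### 4.3 Forcing an Uncomputable Fixed Point

A computation that only runs forward has a computable outcome. We therefore add two blind players, $U$ and $V$, who supply the digits of a point $x\in[0,1]^2$. The pairs check whether $f(x)=x$, for the map $f$ of Fact 1. If a check fails, an alarm travels backward in time and contradicts the digits that were supplied.

The blind players may mix, and an ambiguous digit can ruin the computation that reads it. There are infinitely many digits, so this damage must be limited. We use the Gray code, the continuous map $\Gamma:\{0,1\}^{\mathbb N}\to[0,1]$ with $\Gamma(0w)=\Gamma(w)/2$ and $\Gamma(1w)=1-\Gamma(w)/2$. The first $n$ digits locate its value in a closed interval of length $2^{-n}$. For every finite word $w$,
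$$\Gamma(0^\infty)=0,\qquad\Gamma(10^\infty)=1,\qquad\Gamma(w\,0\,10^\infty)=\Gamma(w\,1\,10^\infty). \tag{8}$$
We force an ambiguous digit to be followed by $10^\infty$. Then its value does not matter, and no later digit of that coordinate is ambiguous.

**The pairs.** Five pairs run the same head automaton. Its output consists of a *command* (load, read or hold) and two *alarms*, each in $\{0,1,\ast\}$. Its reading states are those whose command is read.

---

**Algorithm 1** The program of each pair

1. Start with both alarms equal to $\ast$.
2. Show load at time 1, read at odd times $3\le t_1<t_2<\cdots$, and hold at all other times.
3. At time $t_n$, read the $n$-th Gray digit of each coordinate. The digits read so far determine a square of side $2^{-n}$.
4. For $j=1,2$, compute a rational interval containing all values of $f_j(x)-x_j$ on that square, with width tending to 0 as $n\to\infty$. Set alarm $j$ to 1 if the interval is positive, to 0 if it is negative, and to $\ast$ otherwise.

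---

The times $t_n$ do not depend on the input. To arrange this, a clock runs on separate counters. It simulates steps 3 and 4 on all $4^n$ possible inputs, and waits longer than the slowest before ordering the next read.

**The blind players.** For each $j\in\{1,2\}$, player $U$ chooses bits $R^j,Z_U^j$, and player $V$ chooses bits $T^j_0,\dots,T^j_6,Z^j_V$. The port of pair $k\in\{1,\dots,5\}$ is $(T_k^1,T_k^2)$. Put $\theta_k=(k+1)/8$. Both players score 0 at stage 0. At later stages, each receives the sum of its terms below, where a prime denotes the previous stage.

- **Thresholds.** Player $V$ scores $T^j_k\,\big((R^j)'-\theta_k\big)$ for each $j$ and $k$.
- **Register.** Player $U$ scores 1 if $R^j$ equals its target. The target is $(Z_V^j)'$ if at least three pairs showed load at the previous stage. It is $(T^j_0)'\big(1-(T^j_6)'\big)$ if at least three showed read, and $(T^j_3)'$ otherwise.
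- **Backward chain.** Each blind player scores 1 if its own *previous* bit $Z^j$ equals the current target. This target is $b$ if at least three pairs now show alarm $j$ equal to $b\in\{0,1\}$. Otherwise it is the other blind player's current bit $Z^j$.

These scores have the form (4).

**Theorem 2.** *For every $\omega\in(0,1)$ there are a twelve-player game $G^\circ$ with two blind players and a number $\eta>0$ such that every game $G$ in the open set $\mathcal U_\eta(G^\circ)$ is $\omega$-noisy and has the following property.*

*If $\beta$ is an $(\varepsilon,\delta)$-equilibrium of $G$ with $0\le\varepsilon,\delta\le\eta$, then every table that approximates $\beta$ computes a separator. In particular, no computable table approximates any NE, SE or EFPE of $G$.*

*If $G$ has the transitions $P_0^\circ,P^\circ$, the same holds for every $\eta$-regret profile.*

The proof is in Appendix B.

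## 5 Consequences for Algorithms

In the following corollary, "equilibrium" means an $(\varepsilon,\delta)$-equilibrium as in Theorem 2.

**Corollary 1.** *Let $\mathcal U$ be the open set of Theorem 2.*

*(a) Suppose an algorithm outputs profiles $\beta^1,\beta^2,\dots$ that converge at every information set to an equilibrium $\beta$ of a game in $\mathcal U$. Then no computable function $n(I)$ satisfies $\|\beta^{n(I)}(\cdot\mid I)-\beta(\cdot\mid I)\|_\infty\le1/4$ for all $I$.*

*(b) For Lebesgue-almost every game in $\mathcal U$, an algorithm with access to fair coins and to all binary digits of $(P_0,P,r)$ has probability zero of computing a table that approximates an equilibrium.*

*Proof.* In (a), such a function would give a computable approximating table. For (b), interleave the coins with the digits of the free parameters, and apply Theorem 2, Fact 2 and Fubini's theorem. ∎

Thus no computable convergence rate exists, however fast it is allowed to deteriorate with depth. When the game is part of the input, the difficulty already appears at the root.

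**Theorem 3.** *No algorithm solves the following problem. The input is a rational full-support game $G$ with four players, two of them blind, and a rational $\eta>0$. The output must be within $1/3$, in every coordinate, of a designated blind player's first mixed action in some $(\varepsilon,\delta)$-equilibrium, with $0\le\varepsilon,\delta\le\eta$, of some game in $\mathcal U_\eta(G)$.*

The proof is in Appendix C.

## 6 Conclusion

Uniform trembles, noisy transitions and generic parameters do not make equilibrium computable in general-sum discounted games. The state forgets the past, but the players do not, and their incentives to predict one another can sustain an arbitrary computation.

Three questions remain open. We do not know whether Theorem 2 holds with two players, or without blind players. We also do not know whether it holds for $\varepsilon$-regret profiles on a whole open set. The obstacle there is that trembles which depend on private history could slowly transmit an old signal.

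## A Proof of Theorem 1

Lemmas 1–4 apply to every central game of Sections 4.1 and 4.2, with any number of pairs and blind players. Fix $G\in\mathcal U_\eta(G^\circ)$ and a profile $\beta$ in one of two cases:

- **Case 1.** $\beta$ is an $(\varepsilon,\delta)$-equilibrium with $\varepsilon,\delta\le\eta$.
- **Case 2.** $G$ has the transitions of $G^\circ$, and $\beta$ is an $\eta$-regret profile.

Constants in $O(\cdot)$ depend only on $G^\circ$, $\gamma$ and the bounded-use constant $B$. They do not depend on $G$, $\beta$, the stage or the information set.

Let $2\Delta$ be the minimum of $1/16$, $\gamma$ and the squared differences between distinct values in (3). We take $\eta<\Delta$, and make it smaller finitely many times below. An action is a *mistake* at a reached information set if its loss is at least $\Delta$. In both cases, mistakes have total probability $O(\eta)$ at each reached information set. In Case 1, each has probability exactly $\delta$.

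**Coordinates.** Describe a play by the chain variables (2), the noises $\nu_t$ and the actions. These determine the states. The probability of a finite play factors as
$$(\text{chain factors})\cdot(\text{noise factors})\cdot(\text{strategy factors})\cdot\prod_t\lambda_t, \tag{9}$$
where
$$\lambda_t=\frac{P(s_t,o_t\mid s_{t-1},a_{t-1})}{P^\circ(s_t,o_t\mid s_{t-1},a_{t-1})}\in(e^{-\eta},e^\eta),$$
and $\lambda_0$ is defined likewise from $P_0$. The chain and noise factors do not involve the actions. A player's strategy factors involve only its own signals and actions.

Each coordinate enters at most two factors $\lambda$. A chain or noise variable of stage $t$ enters $\lambda_t$ and $\lambda_{t+1}$. An action of stage $t$ enters $\lambda_{t+1}$ and $\lambda_{t+2}$.

**Lemma 1.** *Let $I$ be a reached information set of player $i$ at stage $t$, and put*
$$W(I,a)=\mathbb E_\beta\big[g_i^0(a_{-i,t-1},o_t,a)+\gamma\,g_i^1(a,a_{-i,t+1})\ \big|\ I\big].$$
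*Then $Q(I,a)-Q(I,b)=W(I,a)-W(I,b)+O(\eta)$ for all actions $a,b$.*

*Proof.* Fix an action at $I$ and a continuation $\sigma$, regarded as a function of the player's later signals and actions.

For $t'\ge t$, condition on all coordinates through stage $t'$ except $\nu_{t'}$. By (9), the law of $\nu_{t'}$ is its central law reweighted by $\lambda_{t'}$. By (1) and (5), the expected reward equals the score up to $O(\eta)$. Summing with discounts, we may replace all rewards by scores at a total cost of $O(\eta)$.

Now compare playing $a$ and then $\sigma$ with playing $b$ and then $\sigma$. Given $I$, the two laws of the coordinates other than $a_{i,t}$ differ only in the factors $\lambda_{t+1}\lambda_{t+2}$. They are therefore within a factor $e^{\pm4\eta}$ on every finite horizon.

By (4), $a_{i,t}$ enters the discounted score only through the two terms that define $W$. The remaining terms form the same bounded function in both experiments, so their expectations differ by $O(\eta)$. The same comparison shows that the law of $a_{-i,t+1}$ after any action is within $O(\eta)$ of its law under $\beta$. The two utilities thus differ by $W(I,a)-W(I,b)+O(\eta)$, uniformly in $\sigma$. Take suprema over $\sigma$. ∎

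**Lemma 2.** *Let $I$ be as above and let $j\ne i$. Conditional on $I$, player $j$ makes a mistake at stage $t-1$ or $t+1$ with probability $O(\eta)$.*

*Proof.* For stage $t+1$, condition on the play up to the moment when $j$ acts. For stage $t-1$, condition on all coordinates preceding the stage-$t$ actions, except $a_{j,t-1}$. The law of this action is then $j$'s mixed action reweighted by $\lambda_t$. This multiplies the probability of a mistake by at most $e^{2\eta}$. In both cases the conditioning determines $I$, so we may average. ∎

Fix a run of a pair's automaton. The pair is *correct through stage $t$* if, at every reached information set of its players up to that stage, every action other than the prescribed one is a mistake.

The next lemma is the key to openness. In $G$, actions may influence signals at every stage, and the other players may relay whatever they learn. Even so, the total leak about the bits under the heads is $O(\eta)$.

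**Lemma 3.** *Suppose a pair is correct through stage $t-1$. Let $I$ be a reached information set of its active player $i$ at stage $t\ge1$, and let $M$ be the set of cells occupied at time $t-1$. Conditional on $I$, the law of $(\xi_m)_{m\in M}$ is within $O(\eta)$, in total variation, of the product law with means $\mu_i(\xi_{m-1},\xi_{m+1})$.*

*Proof.* Let the *block* consist of the chain variables lying strictly between $\xi_{m-1}$ and $\xi_{m+1}$, for $m\in M$. For each $m$, these are $\xi_m$ and one variable $y$. In the chain (2), conditional on all variables outside the block, the bits $\xi_m$ have exactly the stated product law, by the Markov property. In Case 2 the actions do not affect the chain, and this proves the lemma.

Consider Case 1, and let $j$ be the partner. Identify $A_j$ with a cyclic group. For $t'<t$, replace the coordinate $a_{j,t'}$ by its offset $\tau_{t'}$ from the prescribed action. By correctness, the product of $j$'s strategy factors is $\prod_{t'<t}\pi(\tau_{t'})$, where
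$$\pi(0)=1-(|A_j|-1)\delta,\qquad \pi(\tau)=\delta\quad(\tau\ne0).$$
This also holds for $\delta=0$, since both products vanish at the first nonzero offset. In the new coordinates, $j$'s strategy factors do not involve its signals.

Condition on all coordinates preceding the stage-$t$ actions, except the block. The only signals in the block belong to $j$. Hence no strategy factor or noise factor in (9) varies with the block.

Changing the block changes at most $2H$ chain variables. It also changes some of $j$'s actions, because their offsets are fixed. By (7), $\xi_m$ occurs in a prescribed action only at stage 0, or just after a head has occupied cell $m-1$ or $m+1$. By bounded use, at most $H(2B+1)$ actions change. So at most $2H(2B+3)$ of the factors $\lambda$ vary with the block.

The conditional law of the block is therefore within a factor $e^{\pm4H(2B+3)\eta}$ of its conditional law in the chain (2). The conditioning determines $I$, and the stated product law depends only on bits recorded in $I$. Averaging proves the lemma. ∎

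A function of a player's action is *settled at $b$* at stage $t$ if, at each of that player's reached stage-$t$ information sets, every action giving another value is a mistake.

**Lemma 4.** *For sufficiently small $\eta$ the following holds. Fix a run of a pair's automaton. Suppose that, at every reading time before $t$, the port is settled at the input of that run. Then the pair is correct through stage $t$.*

*Proof.* We use induction on $t$. By Lemma 1, it suffices to show that the prescribed action beats every other action in $W$ by $2\Delta-O(\eta)$. The conclusion always has the same margin $\Delta$, so errors do not accumulate and one $\eta$ works for all stages.

At stage 0 the margin is 1. Let $t\ge1$. By Lemma 2, each player believes, up to probability $O(\eta)$, that its partner followed the prescription at stage $t-1$. If $t-1$ is a reading time, it likewise believes that the port took its settled value. The inactive player therefore prefers passing by $1-O(\eta)$.

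For the active player, Lemma 3 lets us evaluate (6), up to $O(\eta)$, under an ideal law. In this law $q^+(a')=q_{t-1}$, $\iota^*=\iota_{t-1}$ and $w_h(a')=\xi_{m_h(t-1)}$, and these bits have the product law of Lemma 3. Passing then loses at least 1. The score of an announcement is a sum over its components, which we examine separately.

- A wrong value of $q$ or $\iota$ loses 1.
- If two heads share a cell, their marked bits never differ. Otherwise the bits are independent with means in $(-1/3,1/3)$, and they differ with probability at least $4/9$. A wrong value of $d_{hh'}$ thus loses at least $\min\{1/4,\ 4/9-1/4\}>1/16$.
- For a head on cell $m$, reporting $(u,v)$ instead of $(\xi_{m-1},\xi_{m+1})$ loses $\big(\mu_i(u,v)-\mu_i(\xi_{m-1},\xi_{m+1})\big)^2\ge2\Delta$.

So (7) wins by $2\Delta-O(\eta)$. ∎

**Reading a run from a table.** Suppose a pair is correct at all stages, and $\eta$ is small enough that mistakes have total probability at most $1/16$. In an approximating table, the prescribed action is the only one whose entry exceeds $1/2$. Give the first player the signal $+1$ at every stage, and repeatedly append the action with entry above $1/2$. By full support, all the resulting information sets are reached. This procedure recovers $q_t$ and $\iota_{t-1}$ for every even $t\ge2$.

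*Proof of Theorem 1.* Use one pair and an automaton with no reading states. Let it enter a distinguished state at an infinite set of even times with unbounded gaps. Choose $\rho$, and then $\eta$, so small that all games in $\mathcal U_\eta(G^\circ)$ are $\omega$-noisy and Lemma 4 applies.

The pair is correct at all stages. With a finite-memory table, the procedure above would be an autonomous finite-state process, so its output would be eventually periodic. The sequence $q_2,q_4,\dots$ is not eventually periodic. ∎

## B Proof of Theorem 2

Use the game of Section 4.3, with $\rho$ and $\eta$ small as in Appendix A. The argument covers both of the cases defined there.

**Step 1: the blind players' incentives.** Their scores are sums over their bits. Suppose a register or backward-chain target equals $b$ whenever the other players make no mistake at the relevant stage. By Lemma 2, choosing $b$ gains at least $\gamma-O(\eta)$ in $W$. By Lemma 1, the corresponding bit is settled at $b$. We call this the *target rule*.

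Given the entire past, $U$ and $V$ act independently, with laws that depend only on their own earlier actions. Their action sequences are therefore independent, whatever the transitions are. Let $p$ be the unconditional probability that $R^j=1$ at stage $t-1$. This is exactly $V$'s belief at each of its reached stage-$t$ information sets. By Lemma 1, at stage $t$,
$$T^j_k\text{ is settled at }1\text{ if }p\ge\theta_k+\tfrac1{16},\qquad T^j_k\text{ is settled at }0\text{ if }p\le\theta_k-\tfrac1{16}. \tag{10}$$
If $R^j$ is settled at $b$, then $|p-b|\le1/16$, so all seven threshold bits are settled at $b$ one stage later.

**Step 2: at least three pairs are always correct.** Let $p_n^j$ be the probability that $R^j=1$ at stage $t_n-1$. We say that read $n$ of coordinate $j$

- is *firm at $b$* if $R^j$ is settled at $b$ at stage $t_n-1$;
- is *critical* if $3/16<p^j_n<13/16$;
- *spoils* pair $k$ if $|p_n^j-\theta_k|<1/16$.

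A firm read is not critical. By (10), a read that is not critical settles $T^j_1,\dots,T^j_5$ at one common value and spoils no pair. A critical read spoils at most one pair, and settles the port bits of the others.

Suppose each coordinate has at most one critical read among the first $n$. Then at least three pairs are not spoiled by these reads. By Lemma 4, each of them is correct through stage $t_{n+1}$, for the run given by its own settled inputs. Commands do not depend on the input, so these pairs supply the intended majority command up to that stage.

The target rule now gives three facts, for the stages up to $t_{n+1}$.

- A hold command at an odd stage $t$ carries a settled value of $R^j$ from stage $t-1$ to stage $t+1$.
- After a critical read, (10) settles $T_0^j$ at 1 and $T_6^j$ at 0, so the register is settled at 1.
- After a firm read, $T_0^j$ and $T_6^j$ are settled at the same value, so the register is settled at 0.

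Consequently,
$$\text{read }n\text{ critical}\ \Rightarrow\ \text{read }n+1\text{ firm at }1,\qquad \text{read }n\text{ firm}\ \Rightarrow\ \text{read }n+1\text{ firm at }0. \tag{11}$$
We apply induction on $n$, whose hypothesis is trivial for $n=1$. If a coordinate has had a critical read, then (11), at that read and each later one, makes read $n+1$ firm. So each coordinate has at most one critical read in total, and (11) holds for all $n$. At most two pairs are ever spoiled. The others, which we call *sound*, are correct at all stages.

**Step 3: the sound pairs read the same point.** In each coordinate, their digits agree except possibly at one critical read. By (11), that read is followed by $10^\infty$. By (8), all sound pairs read Gray codes of the same point $x\in[0,1]^2$.

**Step 4: this point is fixed by $f$.** Suppose $f_j(x)>x_j$. Every square considered by a sound pair contains $x$. In its run, alarm $j$ is therefore never 0, and it equals 1 from some time on. By the target rule, $Z_U^j$ and $Z_V^j$ are settled at 1 at all sufficiently late stages.

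Suppose both are settled at 1 at stage $t+1$. In the absence of mistakes at that stage, at most two pairs show alarm $j$ equal to 0. Each blind player's target is then 1, whether it comes from the alarms or from the other blind player. So both bits are settled at 1 at stage $t$. By backward induction, this holds at every stage.

The load command at stage 1 now settles $R^j$ at 1 at stage 2, and the first read is firm at 1. By (11), the digits of coordinate $j$ are $10^\infty$. Hence $x_j=1$, which contradicts $f_j(x)>x_j$.

If $f_j(x)<x_j$, the same argument settles both bits at 0 at every stage. The digits are then $0^\infty$, so $x_j=0$, which is again a contradiction. Therefore $f(x)=x$.

**Step 5: a table computes the point.** Apply the reading procedure of Appendix A to a sound pair. The reading times are odd, so the procedure recovers all of that pair's inputs from any approximating table. The table thus computes $x$, and by Fact 1 it computes a separator. ∎

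## C Proof of Theorem 3

Given a program $e$, use one pair whose automaton has no reading states and simulates $e$ on its own index. Its alarm is $\ast$ until the program halts with an output $b\in\{0,1\}$, and is $b$ from then on. Add two blind players, each with a single bit $Z$ and the backward-chain score of Section 4.3, with this pair's alarm in place of the majority.

With $\rho=1/4$, the central game $G_e^\circ$ is rational and computable from $e$. The constants in Appendix A are bounded by explicit expressions in its data, $\gamma$, $H$ and $B$. A sufficiently small rational $\eta_e$ is therefore computable too.

Consider any admissible equilibrium of any game in $\mathcal U_{\eta_e}(G_e^\circ)$. By Lemma 4, the pair is correct at all stages. If $e\in K_b$, the backward induction of Step 4 settles both bits $Z$ at $b$ at stage 0. The designated player then chooses $b$ with probability at least $15/16$.

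Given an algorithm for the stated problem, run it on $(G_e^\circ,\eta_e)$, and accept $e$ if it assigns more than $1/2$ to action 1. The accepted set is a computable separator, which is impossible. ∎
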